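\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\kk}{\Bbbk}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\Alt}{\operatorname{Alt}}

\title{Resultant Ideals and Common Factors\\ of Binary Forms}
\author{Claude}
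\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the prime ideal of the variety of tuples of binary forms that share a factor of a given degree.
We prove that it is generated by minors of Sylvester matrices, for any number of forms, any degrees, and any characteristic, and we find the largest degree of a minimal generator.
In particular, we obtain all inertia forms of generic binary forms, in the sense of Hurwitz.
Generators were previously known for two forms, and for forms of equal degree with one common root.
Our starting point is that these varieties generalize the function spaces of two-layer linear convolutional networks.
For such networks of any depth, we also give a determinantal Gr\"obner basis with squarefree initial ideal.
\end{abstract}

\section{Introduction}

\emph{Resultants} are polynomial conditions on the coefficients of a system of equations that detect a common solution.
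For two binary forms, Sylvester's determinant generates the ideal of all such conditions.
If there are three or more forms, or if several common roots are required, the systems in question form a variety of higher codimension, and the resultant is replaced by a prime ideal.
Finding generators of that ideal is a basic problem of elimination theory. It goes back to Kronecker's resultant systems and to the inertia forms of Hurwitz~\cite{Hur13}, whose theory was developed by Jouanolou~\cite{Jou80,Jou97}.
Equations that define the variety as a set are classical: the degree of the greatest common divisor can be read from the rank of a sufficiently large Sylvester matrix~\cite{Kak76}.
Such rank conditions are used in the computation of approximate common divisors~\cite{UM13} and in compactifications of spaces of rational curves~\cite{HLS11}.
The minors of a single Sylvester matrix, however, do not generate a radical ideal in general.

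The closest earlier result is due to Conner, Micha{\l}ek, Schindler, and Szendr\H{o}i~\cite{CMSS23}.
For forms of \emph{equal degree} with \emph{one} common root, they showed that the maximal minors of a sequence of Sylvester matrices are a Gr\"obner basis of the prime ideal, and that the initial ideal is squarefree.
For two forms and any number of common roots, the ideal is covered by the theory of maximal minors of expected codimension~\cite{EN62}.
For three or more forms, we know of no general answer either for unequal degrees or for several common roots.
Squarefree degenerations cannot give one, since already the resultant of a cubic and a linear form has no squarefree term.

\emph{Linear convolutional networks (LCNs)} offer another view of the problem.
Building on~\cite{KMMT22}, Kohn, Mont\'ufar, Shahverdi, and Trager~\cite{KMST24} studied the function space of an LCN with strides as a family of polynomials with a sparse factorization.
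They treated it as a finite linear projection of a Segre variety, and they characterized its points by counting \emph{hyperroots}, which are factors of the form $\alpha x^s+\beta y^s$.
If the coefficients of a polynomial are sorted by their index modulo $s$, its hyperroots become the common roots of $s$ binary forms.
Shahverdi~\cite{Sha24} used this to derive set-theoretic equations for LCN function spaces.

In this paper, we go in the opposite direction and use the description by multiplication maps to solve the elimination problem.
We show that minors of Sylvester matrices generate the prime ideal for any number of binary forms, of any degrees, with any number of common roots, and we determine the largest degree of a minimal generator (Theorem~\ref{thm:main}).
The result holds over the integers and yields all inertia forms of generic binary forms (Corollary~\ref{cor:inertia}).
When the degrees differ by at most one, the variety is an LCN function space, and counting hyperroots shows that the minors are a Gr\"obner basis.
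That argument applies at any depth and gives the prime ideal of every single-channel, one-dimensional LCN (Theorem~\ref{thm:groebner}).

The proof of Theorem~\ref{thm:main} passes from one multiplication map to another.
The equations of degree $n$ are dual to a quotient by a power of the ideal generated by the coefficients of a product of $n$ linear forms. This product is the parametrization of an $n$-layer LCN with stride one.
We analyze the quotient by removing one layer at a time, using the Dedekind--Mertens formula.
The finiteness of the projection from the Segre variety then takes the place of averaging over the symmetric group, so that no assumption on the characteristic is needed.
Ideals of coefficients of products were studied by Corso, Vasconcelos, and Villarreal~\cite{CVV98}; see Remark~\ref{rmk:primary}.
We also mention that, in terms of the roots, having one hyperroot is an instance of the wheel conditions on symmetric polynomials in~\cite{FJMMT03}.

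\medskip

Section~\ref{sec:main} states the results, and the remaining sections contain the proofs.
We find the multilinear equations in Section~\ref{sec:multilinear}, deduce the full ideal in Section~\ref{sec:ideal}, and treat hyperroots and Gr\"obner bases in Section~\ref{sec:hyperroots}.

\section{Main results}
\label{sec:main}

Let $\kk$ be an algebraically closed field of any characteristic.
We write $R_d:=\kk[x,y]_d$ for the space of binary forms of degree $d$, with $R_d=0$ for $d<0$.

\begin{definition}
Let $\bm d=(d_1,\ldots,d_r)$ be nonnegative integers and let $b\geq 1$.
The \emph{common factor locus} is
\[
\cZ_{\bm d,b}:=\{(hu_1,\ldots,hu_r) : h\in R_b,\ u_i\in R_{d_i-b}\}\subseteq R_{d_1}\times\cdots\times R_{d_r}.
\]
We say that the forms in such a tuple \emph{share a factor of degree $b$}.
\end{definition}

A form of degree less than $b$ is forced to be zero and can be omitted.
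The remaining locus is the cone over the image of a morphism from a product of two projective spaces, so it is closed and irreducible.
We write $f_i=\sum_j c_{i,j}x^jy^{d_i-j}$ and denote by $I(\cZ_{\bm d,b})$ the prime ideal of the locus in $A:=\kk[c_{i,j}]$.

\begin{definition}
The \emph{Sylvester matrix} $M_t$ has $t+1$ columns, and its rows are the coefficient vectors of the forms
\[
x^ey^{t-d_i-e}f_i,\qquad 1\leq i\leq r,\quad 0\leq e\leq t-d_i.
\]
For fixed $b$ and $t\geq b-1$, we let $J_t\subseteq A$ be the ideal generated by the minors of $M_t$ of size $t+2-b$.
\end{definition}

The multiples of a form of degree $b$ span a subspace of $R_t$ of dimension at most $t+1-b$.
Hence $J_t\subseteq I(\cZ_{\bm d,b})$ for every $t$.
Our main result says that all equations arise in this way.

\begin{theorem}
\label{thm:main}
Let $r\geq 2$ and $d_1\geq d_2\geq\cdots\geq d_r\geq b\geq 1$. Then
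\[
I(\cZ_{\bm d,b})=\sum_{t=d_r}^{d_1+d_2-b}J_t .
\]
The largest degree of a minimal generator of this ideal is $d_1+d_2-2b+2$.
\end{theorem}

\begin{example}
Consider a cubic, a quadratic, and a linear form with a common root, so that $\bm d=(3,2,1)$ and $b=1$.
The ideal is generated by the determinant of
\[
M_2=\begin{bmatrix} c_{2,0}&c_{2,1}&c_{2,2}\\ c_{3,0}&c_{3,1}&0\\ 0&c_{3,0}&c_{3,1}\end{bmatrix}
\]
and the maximal minors of the $6\times 4$ matrix $M_3$ and the $9\times 5$ matrix $M_4$.
The minors of $M_4$ alone define the locus as a set. They have degree five, so their ideal does not contain $\det M_2$.
\end{example}

The \emph{inertia forms} of $f_1,\ldots,f_r$ are the elements of the saturation
\[
\bigl(f_1(\xi,\eta),\ldots,f_r(\xi,\eta)\bigr):(\xi,\eta)^\infty\ \subseteq\ \ZZ[c_{i,j},\xi,\eta].
\]
Since Theorem~\ref{thm:main} allows unequal degrees, we can find them by adding a linear form to the system.

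\begin{corollary}
\label{cor:inertia}
Let $\bm d$ and $b$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[a)] The minors in Theorem~\ref{thm:main} generate the ideal of all polynomials in $\ZZ[c_{i,j}]$ that vanish on the complex variety $\cZ_{\bm d,b}$.
\item[b)] The ideal of inertia forms is generated by the minors of size $t+1$ of the Sylvester matrices $M_t$ of $(f_1,\ldots,f_r,\eta x-\xi y)$, for $1\leq t\leq d_1+d_2-1$.
\end{enumerate}
\end{corollary}

We now turn to convolutional networks.
Let $L\geq2$, let $1=S_1<S_2<\cdots<S_L$ be integers such that $S_l$ divides $S_{l+1}$, and let $m_1,\ldots,m_L\geq 1$.
We put $N:=\sum_l m_lS_l$ and
\[
\cM:=\{P_1(x^{S_1},y^{S_1})\cdots P_L(x^{S_L},y^{S_L}) : P_l\in R_{m_l}\}\subseteq R_N .
\]
For $\kk=\mathbb C$, this is the complex function space of the LCN with filter sizes $m_l+1$ and strides $S_{l+1}/S_l$.
The function space of every architecture in~\cite{KMST24} is Zariski dense either in its ambient space or in a variety of this form \cite[Proposition~3.2 and Lemma~3.6]{KMST24}.

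We write the elements of $R_N$ as $P=\sum_{n=0}^N w_nx^ny^{N-n}$.
For $2\leq s\leq N$, we split $P$ into the $s$ forms
\begin{equation}
\label{eq:split}
f_i:=\sum_{j=0}^{d_i} w_{i+sj}\,x^jy^{d_i-j},\qquad d_i:=\Bigl\lfloor\frac{N-i}{s}\Bigr\rfloor,\qquad i=0,\ldots,s-1 .
\end{equation}
Multiplying a polynomial by $h(x^s,y^s)$ multiplies each of these parts by $h$.
Thus $P$ is divisible by a product of $b$ hyperroots $\alpha x^s+\beta y^s$ if and only if $f_0,\ldots,f_{s-1}$ share a factor of degree $b$.
If we give the row of $x^ey^{t-d_i-e}f_i$ the index $\rho=se-i$, the Sylvester matrix of these forms becomes the strided Toeplitz matrix
\begin{equation}
\label{eq:toeplitz}
H_{s,t}:=\bigl(w_{s\gamma-\rho}\bigr)_{\rho,\gamma},\qquad -s<\rho<s(t+1)-N,\quad 0\leq\gamma\leq t,
\end{equation}
where $w_n:=0$ for $n\notin\{0,\ldots,N\}$.
The last $L-l+1$ factors of a polynomial in $\cM$ provide
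\[
b_l:=\sum_{i=l}^L m_i\frac{S_i}{S_l}
\]
hyperroots of degree $S_l$.
Hence the minors of $H_{S_l,t}$ of size $t+2-b_l$ vanish on $\cM$.

\begin{definition}
A \emph{path} is a set $\{0=n_0<n_1<\cdots<n_k=N\}$ whose sequence of steps $n_a-n_{a-1}$ consists of $m_l$ copies of $S_l$ for each $l$, in any order.
The \emph{weight} of a monomial $w_{n_1}\cdots w_{n_p}$ is $n_1^2+\cdots+n_p^2$.
\end{definition}

\begin{theorem}
\label{thm:groebner}
Fix a monomial order on $\kk[w_0,\ldots,w_N]$ in which, among monomials of the same degree, those of smaller weight are larger.
Then the minors of size $t+2-b_l$ of the matrices $H_{S_l,t}$, for $2\leq l\leq L$ and $b_l-1\leq t\leq N+b_l-3$, form a Gr\"obner basis of $I(\cM)$.
The initial ideal is generated by the squarefree monomials $\prod_{n\in\sigma}w_n$ such that $\sigma$ is not contained in a path.
\end{theorem}

For $L=2$, this is a Gr\"obner basis for every locus in Theorem~\ref{thm:main} whose degrees differ by at most one.
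The case of equal degrees and $b=1$ is the one treated in~\cite{CMSS23}.

\begin{example}
Let $(S_1,S_2)=(1,2)$ and $(m_1,m_2)=(2,1)$.
The paths are $\{0,2,3,4\}$, $\{0,1,3,4\}$, and $\{0,1,2,4\}$, so the initial ideal is generated by $w_1w_2w_3$.
This is the leading monomial of the equation $w_0w_3^2+w_1^2w_4-w_1w_2w_3$ in \cite[Example~2.3]{KMST24}, which is $\det H_{2,2}$ up to sign.
\end{example}

\section{Multilinear equations and content ideals}
\label{sec:multilinear}

In this section, we find the equations that are linear in each of $n$ forms $f_1,\ldots,f_n$.
We denote their degrees by $\bm a=(a_1,\ldots,a_n)$, where $a_k\geq0$.
We write $[p,q]:=\{p,\ldots,q\}$ and $[n]:=[1,n]$.

\begin{definition}
For $T\subseteq[n]$, let $\cE(T)$ be the space of multilinear forms on $\prod_{k\in T}R_{a_k}$, with $\cE(\emptyset)=\kk$.
For $T\neq\emptyset$ and $b\geq1$, we define two subspaces.
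\begin{itemize}
\item $\cI_b(T)$ consists of the forms that vanish whenever the $f_k$, $k\in T$, share a factor of degree $b$.
\item $\cD_b(T)$ is spanned by the forms $\varphi\bigl(\bigwedge_{k\in T}q_kf_k\bigr)$, where $t=|T|+b-2$, $q_k\in R_{t-a_k}$, and $\varphi$ is a linear functional on $\bigwedge^{|T|}R_t$.
\end{itemize}
\end{definition}

In other words, $\cD_b(T)$ is spanned by the minors of $M_t$ that use one row from each $f_k$, $k\in T$.
It is zero if $a_k>t$ for some $k\in T$.

\begin{lemma}
\label{lem:rank}
Let $\emptyset\neq U\subseteq T$.
Every element of $\cD_b(T)$ vanishes when the $f_k$, $k\in U$, share a factor of degree $b+|T|-|U|$.
In particular, $\cD_b(T)\subseteq\cI_b(T)$.
\end{lemma}

\begin{proof}
The multiples of that factor in $R_{|T|+b-2}$ span a space of dimension at most $|U|-1$.
So the forms $q_kf_k$, $k\in U$, are linearly dependent.
\end{proof}

Our goal is the first part of the following statement. The second part is needed to close the induction.

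\begin{proposition}
\label{prop:multilinear}
Let $0\leq a_1\leq\cdots\leq a_n$ and $b\geq1$.
\begin{enumerate}
\item[$(\mathrm A_n)$] We have $\cI_b([n])=\sum_{p=1}^n\cD_b([p])\otimes\cE([p+1,n])$.
\item[$(\mathrm B_n)$] Let $F\in\cE([n])$. Suppose that, for each $p=0,\ldots,n-1$, the form $F$ vanishes whenever $f_{p+1},\ldots,f_n$ share a factor of degree $b+p$. Then $F\in\cD_b([n])$.
\end{enumerate}
\end{proposition}

We begin by passing to the dual spaces.
Consider the $\ZZ^n$-graded ring $\cP:=\kk[x_1,y_1,\ldots,x_n,y_n]$.
Its component $\cP_{\bm a}=R_{a_1}\otimes\cdots\otimes R_{a_n}$ is dual to $\cE([n])$.
When the degree is understood, we substitute $(x_k,y_k)=(z_k,1)$ and view $\cP_{\bm a}$ as the space of polynomials of degree at most $a_k$ in $z_k$ for each $k$.

The \emph{content} $c(u)$ of a polynomial $u\in\cP[\tau]$ is the ideal of $\cP$ generated by its coefficients.
For $T\subseteq[n]$, we set
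\[
\cc_T:=c\Bigl(\prod_{k\in T}(x_k+y_k\tau)\Bigr),
\]
so that $\cc_\emptyset=\cP$.
The generators of $\cc_T$ are the homogenized elementary symmetric polynomials $e_0,\ldots,e_{|T|}$ in the $z_k$, $k\in T$.
Let $\Sigma_T^m$ be the space of symmetric polynomials in these variables that have degree at most $m$ in each of them.
By the fundamental theorem on symmetric polynomials, $\Sigma^m_T$ is spanned by the products of $m$ generators of $\cc_T$.
It is also spanned by the products $\prod_{k\in T}h(z_k)$ with $h\in R_m$: when we expand such a product in monomial symmetric polynomials, the coefficients are distinct monomials in the coefficients of $h$.
Comparing the two descriptions, we obtain for $T\neq\emptyset$ that
\begin{equation}
\label{eq:duality}
(\cc_T^m)_{\bm a}=\operatorname{span}\{f_1\otimes\cdots\otimes f_n : \text{the $f_k$, $k\in T$, share a factor of degree $m$}\}.
\end{equation}
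In particular, $\cI_b([n])$ is the annihilator of $(\cc_{[n]}^b)_{\bm a}$.

To describe the annihilator of $\cD_b([n])$, let $\Alt_n:=\sum_\pi\operatorname{sgn}(\pi)\,\pi$, where $\pi$ runs over the permutations of $z_1,\ldots,z_n$.
The map $g_1\wedge\cdots\wedge g_n\mapsto\det(g_i(z_j))$ is injective on $\bigwedge^nR_t$ in every characteristic, because it sends distinct wedges of monomials to nonzero polynomials with disjoint supports.
Hence, for $t=n+b-2$ and $G\in\cP_{\bm a}$,
\begin{equation}
\label{eq:alt}
G\text{ annihilates }\cD_b([n])\iff \Alt_n(qG)=0\ \text{ for all }q\in\cP_{(t-a_1,\ldots,t-a_n)} .
\end{equation}

We need three lemmas. The first expresses certain products of minors through larger minors.

\begin{lemma}
\label{lem:product}
If $T$ and $U$ are disjoint and nonempty, then $\cD_b(T)\otimes\cD_{b+|T|}(U)\subseteq\cD_b(T\cup U)$.
\end{lemma}

\begin{proof}
Let $p=|T|$, $m=|U|$, and $t=p+b-2$.
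The space $\cD_b(T)$ is defined by wedges in $R_t$, and the other two spaces by wedges in $R_{t+m}$.
For $g\in R_m$, consider the linear map
\[
\psi_g:\ \textstyle\bigwedge^pR_t\otimes\bigwedge^mR_{t+m}\longrightarrow\bigwedge^{p+m}R_{t+m}
\]
that multiplies each of the first $p$ factors by $g$ and then takes the wedge product.
It suffices to show that the functionals $\varphi\circ\psi_g$ span the dual of the source. Equivalently, the kernels of the $\psi_g$ have zero intersection.

Let $\Xi$ be in all these kernels.
Using the embedding above on both tensor factors, we view $\Xi$ as a polynomial $\Xi(z_1,\ldots,z_p;z_{p+1},\ldots,z_{p+m})$.
By Laplace expansion, $\psi_g(\Xi)=0$ means that
\[
\sum_{V\subseteq[p+m],\ |V|=p}\pm\,\Xi(z_V;z_{[p+m]\setminus V})\prod_{k\in V}g(z_k)=0 .
\]
We evaluate this at a point $\zeta\in\kk^{p+m}$ with distinct coordinates and choose $g(z)=\prod_{k>p}(z-\zeta_k)$.
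The product over $V$ is nonzero exactly for $V=[p]$, so $\Xi(\zeta)=0$.
Such points are dense, and therefore $\Xi=0$.
\end{proof}

The second lemma compares the contents of products with $n-1$ and with $n$ factors. It rests on the Dedekind--Mertens formula.

\begin{fact}[{see \cite{Nor59,CVV98}}]
\label{fact:DM}
If $u$ and $v$ are univariate polynomials over a commutative ring and $\deg v\leq m$, then $c(u)^{m+1}c(v)=c(u)^mc(uv)$.
\end{fact}

\begin{lemma}
\label{lem:content}
For $0\leq p\leq n-1$ and $b\geq1$, we have
$\cc_{[p+1,n-1]}^{\,p+1}\;\cc_{[n-1]}^{\,b}\;\cc_{\{n\}}^{\,p+b}\subseteq\cc_{[n]}^{\,b}$.
\end{lemma}

\begin{proof}
Let $v$, $u$, and $\ell$ be the products of the $x_k+y_k\tau$ over $[p]$, $[p+1,n-1]$, and $\{n\}$, respectively.
Put $\mathfrak x:=c(u)^{p+1}c(\ell)^p$.
We use $c(uv)\subseteq c(u)c(v)$ and then apply Fact~\ref{fact:DM} twice, with $\deg v=p$ and $\deg(v\ell)=p+1$:
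\[
\mathfrak x\,c(uv)\,c(\ell)\subseteq c(u)^{p+2}c(\ell)^{p+1}c(v)=c(u)^{p+2}c(\ell)^p\,c(v\ell)=\mathfrak x\,c(uv\ell).
\]
Applying this inclusion $b$ times gives $\mathfrak x\,c(uv)^bc(\ell)^b\subseteq\mathfrak x\,c(uv\ell)^b\subseteq\cc_{[n]}^b$.
\end{proof}

For the third lemma, let $n\geq2$, and let $\omega$ be a polynomial in $z_1,\ldots,z_n$ that is symmetric in the first $n-1$ variables. We define
\[
\partial(\omega):=\Alt_n(z^\delta\omega),\qquad\text{where } z^\delta:=z_1^0z_2^1\cdots z_{n-1}^{n-2}.
\]

\begin{lemma}
\label{lem:onevariable}
Let $0\leq e\leq n-2$, and suppose that $\omega$ has degree at most $b$ in $z_1$.
If $\partial(z_n^i\omega)=0$ for $0\leq i\leq n-2-e$, then $\omega=\sum_{j=0}^e\sigma_jz_n^j$ with $\sigma_j\in\Sigma_{[n]}^b$.
\end{lemma}

\begin{proof}
The elementary symmetric polynomials in $z_1,\ldots,z_{n-1}$ are polynomials in $z_n$ with fully symmetric coefficients, and $z_n$ is a root of $\prod_k(Z-z_k)$.
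So we can write $\omega=\sum_{j=0}^{n-1}\sigma_jz_n^j$ with $\sigma_j$ symmetric in all $n$ variables.
The map $\partial$ commutes with multiplication by such polynomials.
Moreover, $\partial(z_n^j)=0$ for $j\leq n-2$, while $\partial(z_n^{n-1})$ is the Vandermonde determinant.
Hence the assumptions for $i=0,1,\ldots,n-2-e$ give successively $\sigma_{n-1}=0,\ldots,\sigma_{e+1}=0$.

Suppose that the largest degree $m$ of the $\sigma_j$ in $z_1$ exceeds $b$, and let $\sigma_j'$ be the coefficient of $z_1^m$ in $\sigma_j$.
Then $z_n$ is a root of the nonzero polynomial $\sum_{j\leq e}\sigma'_jZ^j$.
Its coefficients are symmetric in $z_2,\ldots,z_n$, so each of these $n-1$ variables is a root.
This contradicts $e\leq n-2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multilinear}]
We use induction on $n$, for all $\bm a$ and $b$ at once.
The inclusion ``$\supseteq$'' in $(\mathrm A_n)$ follows from Lemma~\ref{lem:rank}.
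For $n=1$, both $\cI_b([1])$ and $\cD_b([1])$ are zero if $a_1\geq b$, and both equal $\cE([1])$ otherwise. This proves $(\mathrm A_1)$.

We first show that $(\mathrm A_1),\ldots,(\mathrm A_n)$ imply $(\mathrm B_n)$.
Write $\mathcal F_p:=\cD_b([p])\otimes\cE([p+1,n])$.
The assumption for $p=0$ and $(\mathrm A_n)$ give $F\in\mathcal F_1+\cdots+\mathcal F_n$.
Suppose that $F=F_p+\cdots+F_n$ with $F_q\in\mathcal F_q$ and $1\leq p<n$.
If $f_{p+1},\ldots,f_n$ share a factor of degree $b+p$, then $F$ vanishes by assumption. So does each $F_q$ with $q>p$, by Lemma~\ref{lem:rank} for $T=[q]$ and $U=[p+1,q]$.
Hence $F_p$ vanishes as well, for all $f_1,\ldots,f_p$.
Expanding $F_p$ in a basis of $\cD_b([p])$ and using $(\mathrm A_{n-p})$, we obtain
\begin{align*}
F_p&\in\cD_b([p])\otimes\cI_{b+p}([p+1,n])\\
&=\sum_{q=p+1}^n\cD_b([p])\otimes\cD_{b+p}([p+1,q])\otimes\cE([q+1,n]).
\end{align*}
By Lemma~\ref{lem:product}, it follows that $F\in\mathcal F_{p+1}+\cdots+\mathcal F_n$.
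Repeating this argument yields $F\in\mathcal F_n=\cD_b([n])$.

It remains to show that $(\mathrm A_{n-1})$ and $(\mathrm B_{n-1})$ imply $(\mathrm A_n)$ for $n\geq2$.
By $(\mathrm A_{n-1})$, it is enough to prove that
\[
\cI_b([n])\subseteq\cI_b([n-1])\otimes\cE(\{n\})+\cD_b([n]).
\]
We take annihilators and use~\eqref{eq:duality}. Thus we are given $G\in(\cc_{[n-1]}^b)_{\bm a}$ that annihilates $\cD_b([n])$, and we must show that $G\in\cc_{[n]}^b$.
If $a_1<b$, then $G=0$.
If $a_n\geq n+b-1$, then $G\in\cc_{[n-1]}^b\cc_{\{n\}}^{n-1+b}$, and we conclude by Lemma~\ref{lem:content} with $p=n-1$.
So we may assume that $b\leq a_k\leq t:=n+b-2$ for all $k$.

Let $\bm a':=(a_1-b,\ldots,a_{n-1}-b)$.
Consider the spaces
\[
\Omega_0:=\Sigma^b_{[n]}\cdot R_{a_n-b}\ \subseteq\ \Omega:=\Sigma^b_{[n-1]}\cdot R_{a_n},
\]
where the second factors are taken in the variable $z_n$.
Choose $\omega_1,\ldots,\omega_m\in\Omega$ that form a basis of $\Omega/\Omega_0$.
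We have $(\cc^b_{[n-1]})_{\bm a}=\cP_{(\bm a',0)}\cdot\Omega$ and $\Omega_0\subseteq\cc^b_{[n]}$.
Since $(\cc_{[n]}^b)_{\bm a}$ annihilates $\cD_b([n])$, we may change $G$ by an element of that space and assume that
\[
G=\sum_{j=1}^mG_j\omega_j,\qquad G_j\in\cP_{(\bm a',0)} .
\]

Let $q$ be a polynomial in $z_1,\ldots,z_{n-1}$ of degree at most $t-a_k=n-2-a'_k$ in each $z_k$.
Then $qG_j$ has degree at most $n-2$ in each variable, so $\Alt_{n-1}(qG_j)=\lambda_j\Alt_{n-1}(z^\delta)$ for some $\lambda_j\in\kk$.
The operator $\Alt_n$ factors through $\Alt_{n-1}$, and $z_n^i\omega_j$ is symmetric in the first $n-1$ variables.
Hence~\eqref{eq:alt} gives
\[
0=\Alt_n(q\,z_n^i\,G)=\partial\Bigl(z_n^i\sum_j\lambda_j\omega_j\Bigr)\qquad\text{for }0\leq i\leq t-a_n .
\]
Lemma~\ref{lem:onevariable} with $e=a_n-b$ shows that $\sum_j\lambda_j\omega_j\in\Omega_0$, so all $\lambda_j$ are zero.
Since $q$ was arbitrary, \eqref{eq:alt} says that each $G_j$ annihilates the space $\cD_1([n-1])$ for the degrees $\bm a'$.
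The dual form of $(\mathrm B_{n-1})$, for these degrees and with $1$ in place of $b$, now yields
\[
G_j\in\sum_{p=0}^{n-2}\bigl(\cc_{[p+1,n-1]}^{\,p+1}\bigr)_{(\bm a',0)} .
\]
The summand with index $p$ is zero unless $p+1\leq a_{n-1}-b$.
In that case $a_n\geq p+b$, because $a_n$ is the largest degree, and so $\omega_j\in\cc_{[n-1]}^b\cc_{\{n\}}^{p+b}$.
Lemma~\ref{lem:content} therefore gives $G_j\omega_j\in\cc^b_{[n]}$ for every $j$.
\end{proof}

\begin{remark}
\label{rmk:primary}
By~\eqref{eq:duality} and Lemma~\ref{lem:rank}, statement $(\mathrm A_n)$ implies the primary decomposition
\[
\cc_{[n]}^b=\bigcap_{\emptyset\neq T\subseteq[n]}\ \sum_{\emptyset\neq U\subseteq T}\cc_U^{\,b+|T|-|U|}.
\]
Decompositions of this shape appear in~\cite{CVV98} for the content of a product of two or three generic polynomials.
\end{remark}

\section{The ideal of the common factor locus}
\label{sec:ideal}

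We now prove Theorem~\ref{thm:main}.
There are two steps: we reduce arbitrary equations to multilinear ones, and we show that the minors of large Sylvester matrices are redundant.

In characteristic zero, the first step is ordinary polarization.
In general, we use that multiplying linear forms is a finite linear projection of a Segre variety, as is every LCN parametrization \cite[Remarks~3.1 and~3.3]{KMST24}.

\begin{lemma}
\label{lem:retraction}
Let $\emptyset\neq T\subseteq[n]$.
There is a degree-preserving projection from the ring $\bigoplus_{m\geq0}R_m^{\otimes T}$ onto its subring $\bigoplus_{m\geq 0}\Sigma_T^m$ that is linear over that subring.
\end{lemma}

\begin{proof}
The larger ring is the coordinate ring of the Segre embedding of $(\PP^1)^{T}$.
It is a normal affine semigroup ring of dimension $|T|+1$, and such rings are Cohen--Macaulay~\cite{Hoc72}.
The subring is generated by the $|T|+1$ coefficients of $\prod_{k\in T}(x_k+y_k\tau)$.
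These have no common zero on $(\PP^1)^T$, so they are a homogeneous system of parameters.
The larger ring is thus a free module over the subring, with a homogeneous basis that contains $1$.
We project onto the summand generated by $1$.
\end{proof}

\begin{proposition}
\label{prop:allminors}
If $d_i\geq b$ for all $i$, then $I(\cZ_{\bm d,b})=\sum_{t\geq b-1}J_t$.
\end{proposition}

\begin{proof}
The locus is invariant under scaling each form separately.
So it suffices to consider a nonzero $F\in I(\cZ_{\bm d,b})$ that is homogeneous of some degree $\mu_i$ in each $f_i$.
Forms with $\mu_i=0$ play no role and we omit them.
Let $n=\sum_i\mu_i$, partition $[n]$ into blocks $T_i$ of sizes $\mu_i$, and set $a_k:=d_i$ for $k\in T_i$. We choose the blocks so that $a_1\leq\cdots\leq a_n$.
Treating the monomials of $F$ one at a time, we find a linear functional $F'$ on $\cP_{\bm a}$ with
\[
F(f_1,\ldots,f_r)=F'\Bigl(\bigotimes_if_i^{\otimes T_i}\Bigr).
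\]
Let $\Pi$ be the tensor product of the projections in Lemma~\ref{lem:retraction} for the blocks $T_i$.
It fixes the tensors $\bigotimes_if_i^{\otimes T_i}$, so the same identity holds with $F'\circ\Pi$ in place of $F'$.

We claim that $F'\circ\Pi\in\cI_b([n])$.
Let $h\in R_b$ and $G\in\cP_{(a_1-b,\ldots,a_n-b)}$.
Then $\Pi(h^{\otimes n}G)=h^{\otimes n}\,\Pi(G)$, and $\Pi(G)\in\bigotimes_i\Sigma_{T_i}^{d_i-b}$ is a linear combination of tensors $\bigotimes_iu_i^{\otimes T_i}$ with $u_i\in R_{d_i-b}$.
Thus $F'(\Pi(h^{\otimes n}G))$ is a linear combination of values $F(hu_1,\ldots,hu_r)$, all of which are zero.
This proves the claim.

By Proposition~\ref{prop:multilinear}, $F'\circ\Pi$ lies in $\sum_p\cD_b([p])\otimes\cE([p+1,n])$.
We substitute $f_i$ for all arguments in the block $T_i$.
This recovers $F$, and it turns each element of $\cD_b([p])$ into a linear combination of minors of $M_{p+b-2}$ of size $p$.
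Hence $F\in\sum_pJ_{p+b-2}$.
\end{proof}

For the second step, we regard a minor as a function of the multipliers $q_k$ of its rows. The following lemma bounds their degrees.

\begin{lemma}
\label{lem:multipliers}
Let $0\leq\alpha\leq\beta$ and $0\leq\mu\leq n$.
Let $\Psi$ be a nonzero multilinear form on $R_\alpha^{\mu}\times R_\beta^{n-\mu}$ that is alternating in its first $\mu$ arguments.
Suppose that $\Psi$ vanishes whenever all but at most one of its arguments are multiples of the same linear form.
Then $n\geq\alpha+\beta+2$.
\end{lemma}

\begin{proof}
The assumptions force $n\geq2$. We use induction on $\alpha$.
If $\alpha=0$, then $\mu\leq1$, since $R_0$ is one-dimensional.
We fix the first argument at a value for which $\Psi$ does not vanish identically.
This gives a nonzero element of $\cI_1([2,n])$ in $n-1$ forms of degree $\beta$.
By Proposition~\ref{prop:multilinear}, some $\cD_1(T)$ with $|T|\leq n-1$ is nonzero, which requires $\beta\leq|T|-1\leq n-2$.

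Now let $\alpha\geq1$.
Every argument can be written as $q_k=q_k(1,0)\,x^{\deg q_k}+y\tilde q_k$.
For $U\subseteq[n]$, let $\Psi_U$ be the multilinear form in the $\tilde q_k$, $k\notin U$, that we obtain from $\Psi$ by inserting $x^{\deg q_k}$ for $k\in U$ and $y\tilde q_k$ for $k\notin U$.
We choose $U$ minimal with $\Psi_U\neq0$.
The assumption for the linear form $y$ shows that $|U|\geq2$.
By minimality, for arbitrary $q_k$, $k\in U$, we have
\begin{equation}
\label{eq:initialPart}
\Psi\bigl((q_k)_{k\in U},(y\tilde q_k)_{k\notin U}\bigr)=\Psi_U\bigl((\tilde q_k)_{k\notin U}\bigr)\prod_{k\in U}q_k(1,0).
\end{equation}
Suppose that all but at most one of the $\tilde q_k$ have the form $\ell u_k$, where $\ell$ is linear.
If $\ell(1,0)\neq0$, we insert powers of $\ell$ for the $q_k$ in~\eqref{eq:initialPart} and see that $\Psi_U$ vanishes.
Since its value is a polynomial in $\ell$, the same holds for every $\ell$.
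So $\Psi_U$ satisfies the assumptions of the lemma for the degrees $\alpha-1$ and $\beta-1$.
The induction hypothesis gives $n-|U|\geq\alpha+\beta$.
\end{proof}

\begin{proposition}
\label{prop:redundant}
In the setting of Theorem~\ref{thm:main}, we have $J_t\subseteq J_{t-1}$ for $t>d_1+d_2-b$.
\end{proposition}

\begin{proof}
Note that $t>d_1$. Let $n=t+2-b$, and suppose that some minor of $M_t$ of size $n$ is not in $J_{t-1}$.
Choose a $\kk$-linear functional $\lambda$ on $A$ that vanishes on $J_{t-1}$ but not on this minor.
Say that the first $\mu$ rows of the minor come from $f_1$ and the others from $f_2,\ldots,f_r$.
We write row $k$ as a monomial times $g_k$. Here $g_k=f_1$ for $k\leq\mu$, and for $k>\mu$ the form $g_k$ is a monomial multiple of one of $f_2,\ldots,f_r$ that has degree $d_2$.
Let $\varphi$ be the coordinate on $\bigwedge^nR_t$ given by the columns of the minor. Then
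\[
\Psi(q_1,\ldots,q_n):=\lambda\bigl(\varphi(q_1g_1\wedge\cdots\wedge q_ng_n)\bigr)
\]
is a nonzero multilinear form on $R_{t-d_1}^\mu\times R_{t-d_2}^{n-\mu}$ that is alternating in its first $\mu$ arguments.

Suppose that $n-1$ of the $q_k$ have the form $\ell u_k$, where $\ell$ is linear.
The corresponding forms $u_kg_k$ are linear combinations of rows of $M_{t-1}$, so their wedge product has all its coordinates in $J_{t-1}$.
This remains true after we multiply each factor by $\ell$ and wedge with the remaining row.
Hence $\Psi$ vanishes.
Lemma~\ref{lem:multipliers} now gives $t+2-b\geq(t-d_1)+(t-d_2)+2$, which contradicts $t>d_1+d_2-b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrix $M_t$ has no rows for $t<d_r$.
So the formula for the ideal follows from Propositions~\ref{prop:allminors} and~\ref{prop:redundant}, and it shows that the ideal is generated in degrees at most $d_1+d_2-2b+2$.

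To see that this degree is needed, note that for $b\leq t<d_1+d_2-b$, fewer than $t+2-b$ rows of $M_t$ come from $f_1$ and $f_2$.
Indeed, there are at most $t+1-b$ such rows if $t<d_1$, and $2t+2-d_1-d_2$ otherwise.
Hence every element of $I(\cZ_{\bm d,b})$ of degree less than $d_1+d_2-2b+2$ vanishes at $(x^{d_1},y^{d_2},0,\ldots,0)$.
This point is not in $\cZ_{\bm d,b}$, so these elements do not generate the ideal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inertia}]
For a), let $\mathfrak I\subseteq\ZZ[c_{i,j}]$ be the ideal in question, and let $\mathfrak J\subseteq\mathfrak I$ be generated by the minors.
A polynomial $F\in\mathfrak I$ becomes identically zero under the substitution $f_i=hu_i$, and so does its reduction modulo any prime $p$.
By Theorem~\ref{thm:main} over $\overline{\mathbb F}_p$, and since ideal membership is unaffected by field extension, we can write $F=F_1+pF_2$ with $F_1\in\mathfrak J$ and $F_2\in\ZZ[c_{i,j}]$.
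Then $F_2\in\mathfrak I$.
So each graded component of $\mathfrak I/\mathfrak J$ is a finitely generated abelian group that is divisible by every prime, and hence is zero.

For b), let $\mathfrak I$ be the ideal in a) for the system $(f_1,\ldots,f_r,\eta x-\xi y)$ and $b=1$.
It is prime, it contains the $f_i(\xi,\eta)$, and it does not contain $\xi$. So it contains all inertia forms.
Conversely, after inverting $\eta$, the equations $f_i(\xi,\eta)=0$ can be solved for the $c_{i,0}$.
The quotient ring is then $\ZZ[c_{i,j},\xi,\eta^{\pm1}:j\geq1]$.
Every $F\in\mathfrak I$ vanishes at all complex points of this ring, so its image there is zero.
Thus $\eta^mF\in(f_1(\xi,\eta),\ldots,f_r(\xi,\eta))$ for some $m$.
The same holds with $\xi$ in place of $\eta$, and so $F$ is an inertia form.
\end{proof}

\section{Hyperroots and Gr\"obner bases}
\label{sec:hyperroots}

In this section, we prove Theorem~\ref{thm:groebner}.
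By \cite[Lemma~5.2]{KMST24}, a complex polynomial lies in $\cM$ exactly when it has at least $b_l$ hyperroots of degree $S_l$ for each $l$.
So each layer imposes a separate condition on common factors.
We start with the counterpart of this statement for monomials, in which a step of length $S_l$ plays the role of a hyperroot.

For $\sigma\subseteq\{0,\ldots,N\}$, we write $\sigma\cup\{0,N\}=\{0=n_0<\cdots<n_k=N\}$ and call the numbers $g_a:=n_a-n_{a-1}$ the \emph{gaps} of $\sigma$.

\begin{lemma}
\label{lem:gaps}
If $\sum_a\lfloor g_a/S_l\rfloor\geq b_l$ for $l=2,\ldots,L$, then $\sigma$ is contained in a path.
\end{lemma}

\begin{proof}
We distribute the steps among the gaps, starting with the longest.
Suppose that all steps of lengths $S_L,\ldots,S_{l+1}$ have been placed, where $l\geq2$, and let $g'_a$ be the unused length of gap $a$.
Since $S_l$ divides the lengths of those steps, we have
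\[
\sum_a\Bigl\lfloor \frac{g'_a}{S_l}\Bigr\rfloor=\sum_a\Bigl\lfloor \frac{g_a}{S_l}\Bigr\rfloor-\sum_{i>l}m_i\frac{S_i}{S_l}\geq m_l .
\]
So there is room for $m_l$ steps of length $S_l$.
At the end, the total unused length is $m_1$, and we fill it with the steps of length one.
\end{proof}

\begin{proposition}
\label{prop:nonpath}
If $\sigma$ is not contained in a path, then $\prod_{n\in\sigma}w_n$ is divisible by the leading monomial of one of the minors in Theorem~\ref{thm:groebner}.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:gaps}, there is an $l\geq2$ such that $b':=\sum_a\lfloor g_a/s\rfloor<b$, where $s:=S_l$ and $b:=b_l$.
We define
\[
\gamma_0:=-1,\qquad\gamma_a:=\gamma_{a-1}+\lfloor g_a/s\rfloor+1,\qquad\rho_a:=s\gamma_a-n_a,
\]
and $t:=\gamma_k-1=k+b'-2$.
Both sequences $\gamma_0,\ldots,\gamma_k$ and $\rho_0,\ldots,\rho_k$ are strictly increasing, with $\rho_0=-s$ and $\rho_k=s(t+1)-N$.
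By~\eqref{eq:toeplitz}, the rows $\rho_1,\ldots,\rho_{k-1}$ and the columns $\gamma_1,\ldots,\gamma_{k-1}$ define a submatrix of $H_{s,t}$. Its diagonal entries are $w_{n_1},\ldots,w_{n_{k-1}}$.

From $sb\leq N<s(b'+k)$ we get $t\geq b-1$, and from $k\leq N$ we get $t\leq N+b-3$.
The number $p:=t+2-b$ satisfies $1\leq p\leq k-1$.
Consider the minor on the first $p$ rows and columns of our submatrix.
The term belonging to a permutation $\pi$, if nonzero, has weight $\sum_{a=1}^p(s\gamma_a-\rho_{\pi(a)})^2$.
By the rearrangement inequality, this sum is minimal exactly for the identity.
So the leading monomial of the minor is $w_{n_1}\cdots w_{n_p}$.
\end{proof}

For the converse, we pull back equations along the parametrization of $\cM$.
The paths are the images of the simplices in the standard staircase triangulation of a product of simplices, which is the polytope of the Segre variety.

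\begin{proposition}
\label{prop:path}
If $n_1\leq\cdots\leq n_p$ lie on a common path, then $w_{n_1}\cdots w_{n_p}$ is not in the initial ideal of $I(\cM)$.
\end{proposition}

\begin{proof}
Write $P_l=\sum_jv_{l,j}x^jy^{m_l-j}$.
For an integer vector $\alpha$ with $0\leq\alpha_l\leq m_l$, put $v_\alpha:=v_{1,\alpha_1}\cdots v_{L,\alpha_L}$ and $|\alpha|:=\sum_l\alpha_lS_l$.
The ideal $I(\cM)$ is the kernel of the ring homomorphism $\phi$ given by $\phi(w_n)=\sum_{|\alpha|=n}v_\alpha$.

Let $\alpha^a_l$ be the number of steps of length $S_l$ that the path takes between $0$ and $n_a$.
Then $|\alpha^a|=n_a$ and $\alpha^1\leq\cdots\leq\alpha^p$ componentwise.
We consider the monomial $\theta:=v_{\alpha^1}\cdots v_{\alpha^p}$.
If also $\theta=v_{\beta^1}\cdots v_{\beta^p}$, then $(\beta^a_l)_a$ is a permutation of $(\alpha^a_l)_a$ for each $l$.
The rearrangement inequality gives
\begin{equation}
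\label{eq:rearrangement}
\sum_a|\beta^a|^2=\sum_{l,l'}S_lS_{l'}\sum_a\beta^a_l\beta^a_{l'}\ \leq\ \sum_{l,l'}S_lS_{l'}\sum_a\alpha^a_l\alpha^a_{l'}=\sum_an_a^2 .
\end{equation}
Equality requires that any two of the $\beta^a$ are comparable componentwise.
In that case, sorting them recovers $\alpha^1,\ldots,\alpha^p$.
Distinct vectors in a chain have distinct values of $|\cdot|$, so the coefficient of $\theta$ in $\phi(w_{n_1}\cdots w_{n_p})$ is one.
Moreover, by~\eqref{eq:rearrangement} and its equality case, $\theta$ does not occur in the image of any other monomial of degree $p$ and weight at least $\sum_an_a^2$.

Now let $F$ be homogeneous with leading monomial $w_{n_1}\cdots w_{n_p}$.
All its monomials have weight at least $\sum_an_a^2$.
So the coefficient of $\theta$ in $\phi(F)$ is the leading coefficient of $F$, and $F\notin I(\cM)$.
Since $I(\cM)$ is homogeneous, the assertion follows.
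\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groebner}]
We saw after~\eqref{eq:toeplitz} that the minors lie in $I(\cM)$.
Let $\mathfrak n$ be the squarefree monomial ideal in the statement.
The initial ideal of $I(\cM)$ is contained in $\mathfrak n$ by Proposition~\ref{prop:path}.
By Proposition~\ref{prop:nonpath}, $\mathfrak n$ is contained in the ideal generated by the leading monomials of the minors.
Hence these three ideals are equal.
\end{proof}

\end{document}
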